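# Stochastic Separated Continuous Conic Programming: Reduction to a Single Stage and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether *stochastic separated continuous conic programming* (SSCCP) is more general than the single-stage model (SCCP) that it extends. We show that every SSCCP with a finite scenario tree can be rewritten as one SCCP of linear size with the same optimal value. If the state cones are polyhedral, the feasible and optimal controls are also preserved. For every nonpolyhedral cone we give an SSCCP whose feasible controls cannot be reproduced by any SCCP through finitely many affine changes of time. Linear problems with bounded control sets remain linear. Under bounded control sets and Slater conditions, the reduction can be made to satisfy the hypotheses of the known approximation algorithm for SCCP.

## 1. Introduction

Many planning problems in continuous time can be written as a *separated continuous conic program*, studied by Wang, Zhang, and Yao [1]:

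$$
\begin{aligned}
(\mathrm{SCCP})\quad \max\ &\int_0^T[(\gamma+(T-t)c)'u(t)+d'x(t)]\,dt\\
\text{s.t. }&\alpha+ta-\int_0^tGu-Fx(t)\in\mathcal K_1,\\
&b-Hu(t)\in\mathcal K_2,\quad u(t)\in\mathcal K_3,\quad x(t)\in\mathcal K_4,\quad t\in[0,T].
\end{aligned}\tag{1}
$$

The control $u$ and the state $x$ are bounded and measurable, and the $\mathcal K_i$ are closed convex cones of finite dimension. When the cones are nonnegative orthants, (1) is a *separated continuous linear program* (SCLP).

Wang [2] introduced a stochastic version, which we state for any finite scenario tree. Node $n$ has probability $\theta_n>0$ and occupies an interval $[S_n,T_n]$ of length $\Delta_n>0$. The root starts at time $0$, and every other node starts when its parent ends. Writing $k\prec n$ when $k$ is a proper ancestor of $n$, the problem is

$$
\begin{aligned}
(\mathrm{SSCCP})\quad\max\ &\sum_n\theta_n\int_{S_n}^{T_n}[(\gamma_n+(T-t)c_n)'u_n(t)+d_n'x_n(t)]\,dt\\
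\text{s.t. }&\alpha_n+ta_n-\sum_{k\prec n}\int_{S_k}^{T_k}Gu_k-\int_{S_n}^tGu_n-Fx_n(t)\in\mathcal K_{1n},\\
&b_n-Hu_n(t)\in\mathcal K_{2n},\quad u_n(t)\in\mathcal K_{3n},\quad x_n(t)\in\mathcal K_{4n},\quad t\in[S_n,T_n].
\end{aligned}\tag{2}
$$

It is remarked in [2] that this problem does not fit the form (1). Its theory is therefore developed afresh there, assuming that the cones grow from one stage to the next and that $\gamma$ and $c$ are unchanged in expectation. There are indeed two obstacles. The data of (1) never switch, and its initial state is fixed, whereas each node of (2) inherits a state that depends on earlier decisions.

We ask whether auxiliary variables can remove these obstacles. Call $\mathcal K_{1n}$ and $\mathcal K_{4n}$ the *state cones*. Our results are as follows.

1. Every problem (2) has the same optimal value as an explicit SCCP of linear size, and every feasible solution of that SCCP gives an equally good solution of (2). The SCCP uses the original cones, linear inequalities, and one three-dimensional second-order cone (Theorem 4).
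2. The second-order cone is unnecessary when the control sets are bounded. With polyhedral state cones, the feasible and optimal controls are preserved exactly. So linear problems (2) with bounded control sets reduce to SCLP in polynomial time (Theorem 5, Corollary 6).
3. Neither polyhedrality nor boundedness can be dropped if the feasible controls are to be preserved. This holds for all reformulations that read the control through finitely many affine changes of time (Theorem 9, Proposition 10).
4. With bounded control sets and Slater conditions, a penalized form of the reduction meets the hypotheses of [1]. The algorithm of [1] then solves (2), with no nesting of cones and no condition on expected costs (Theorem 12).

Section 2 reviews related work and explains the idea on an example. Section 3 constructs the single-stage program, and Section 4 proves the equivalence. Section 5 proves the impossibility results. Section 6 treats strong feasibility and approximation, and Section 7 concludes.

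## 2. Literature Review

Continuous linear programs originate with Bellman [3], and the separated form with Anderson [4]. Pullan [5, 6] obtained discretization methods and structure theorems that allow piecewise data. The finite simplex-type algorithms of Weiss [7] and of Shindin and Weiss [8] require data that are affine over the whole horizon. The distinction still matters: Ben-Gigi, Shindin, and Shtern [9] recently met a problem with piecewise affine data and assumed an extension of the simplex method to it. In the conic case, piecewise constant data [10] and scenarios [2] were each treated as extensions of [1]. We know of no earlier reduction of these models to (1).

Our first step, running all stages side by side on $[0,1]$, is a classical device for boundary value problems and multistage control [11, 12]. It produces free initial states and coupled boundary conditions, neither of which is allowed in (1). Our contribution is to remove them and to determine when this can be done exactly. We also use the averaging of controls from [1, 5] and a standard exact penalty. The geometric step in Theorem 9 is in the spirit of Klee's local characterizations of polyhedra [13].

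### 2.1. A Motivating Example

Take the fluid network of [2], in which a machine may break down at time $T_1$, and give it linear holding costs. Build one copy of the network for the first stage and one for each scenario, and run all copies at once.

Every copy starts empty. Its initial fluid is poured in through an inlet of unlimited capacity, much like a super-source in network flows. At the end we check that the total poured equals what that copy should have inherited. Fluid poured at time $s$ is charged the holding cost for $[0,s]$.

Pouring late never helps, since the fluid is paid for anyway. Pouring fast enough loses nothing, since the machines work at bounded rates. So the unknown initial state is needed only at the end of the horizon, when it is known.

## 3. The Folded Program and Discretizations

*Notation and Conventions*

(i) $\|\cdot\|$ is the maximum norm. The optimal value of a problem P is $v(\mathrm P)\in[-\infty,\infty]$. The *control sets* are $\mathcal U_n=\{u\in\mathcal K_{3n}:b_n-Hu\in\mathcal K_{2n}\}$.

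(ii) A control is *feasible* (*optimal*) if it is part of a feasible (optimal) solution. Controls that agree almost everywhere are identified. Half-open stage intervals, as in [2], give the same problem, because the states are bounded and the cones are closed.

(iii) We use the local time $s\in[0,1]$ given by $t=S_n+s\Delta_n$. Put $G_n=\Delta_nG$, and from now on let $(\gamma_n,c_n,d_n,\alpha_n,a_n)$ denote

$$
\big(\theta_n\Delta_n(\gamma_n+(T-T_n)c_n),\ \theta_n\Delta_n^2c_n,\ \theta_n\Delta_nd_n,\ \alpha_n+S_na_n,\ \Delta_na_n\big).
$$

Define

$$
e_n(u)=\alpha_n-\sum_{k\prec n}\int_0^1G_ku_k,\qquad Y_n(s)=sa_n-\int_0^sG_nu_n.
$$

(iv) For a perturbation $r=(r_n)$, let $X_n(s)=e_n(u)+r_n+Y_n(s)$ and consider

$$
\begin{aligned}
(\mathrm{SSCCP}(r))\quad\max\ &\sum_n\int_0^1[(\gamma_n+(1-s)c_n)'u_n+d_n'x_n]\,ds\\
\text{s.t. }&\xi_n(s):=X_n(s)-Fx_n(s)\in\mathcal K_{1n},\quad x_n(s)\in\mathcal K_{4n},\quad u_n(s)\in\mathcal U_n.
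\end{aligned}
$$

Problem (2) is SSCCP$(0)$.

### 3.1. The Folded Program

Give each node two more controls $\zeta_n,\eta_n$, and replace its state by $y_n$. Set

$$
E_n(s)=\int_0^s(\zeta_n+F\eta_n),\qquad \rho_n(s)=E_n(s)-s\alpha_n+\sum_{k\prec n}\int_0^sG_ku_k.
$$

Thus $\rho_n(1)=E_n(1)-e_n(u)$ is the amount poured minus the amount inherited. The *folded program* (FP) is

$$
\max\ \sum_n\int_0^1[(\gamma_n+(1-s)c_n)'u_n+s\,d_n'\eta_n+d_n'y_n]\,ds\tag{3}
$$

subject, for $s\in[0,1]$, to

$$
\begin{gathered}
E_n(s)+Y_n(s)-Fy_n(s)\in\mathcal K_{1n},\qquad y_n(s)\in\mathcal K_{4n},\\
u_n(s)\in\mathcal U_n,\qquad\zeta_n(s)\in\mathcal K_{1n},\qquad\eta_n(s)\in\mathcal K_{4n},
\end{gathered}\tag{4}
$$

and to the *closing constraint*

$$
\|\rho(s)\|\le\omega_1(s),\qquad\omega_1(s)^2\le(1-s)\omega_2(s),\tag{5}
$$

where $\omega_1,\omega_2\ge0$ are scalar states. The last inequality is a rotated second-order cone constraint.

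If the control sets are bounded, choose $B_k\ge0$ with $\|G_ku\|\le B_k$ on $\mathcal U_k$. We may then replace (5) by the linear constraint

$$
\|\rho(s)\|\le R(1-s),\qquad R=2\max_n\Big(\|\alpha_n\|+\sum_{k\prec n}B_k\Big).\tag{6}
$$

Either version forces $\rho(1)=0$. Since $sd_n=d_n-(1-s)d_n$, either version has exactly the form (1), with $T=1$. Its numbers of variables and constraints are linear in those of (2).

**Lemma 1.** *Let $(u,\zeta,\eta,y)$ satisfy (4), and put*

$$
x_n(s)=y_n(s)+\int_s^1\eta_n.\tag{7}
$$

*Then $(u,x)$ is feasible for SSCCP$(\rho(1))$, and its objective value equals (3).*

*Proof.* Clearly $x_n(s)\in\mathcal K_{4n}$. For $r=\rho(1)$ we have $X_n(s)=E_n(1)+Y_n(s)$, so

$$
X_n(s)-Fx_n(s)=[E_n(s)+Y_n(s)-Fy_n(s)]+\int_s^1\zeta_n\in\mathcal K_{1n}.
$$

The objectives agree because $\int_0^1\big(\int_s^1\eta_n\big)ds=\int_0^1s\,\eta_n(s)\,ds$. □

**Lemma 2.** *Let $(u,x)$ be feasible for SSCCP$(r)$. Suppose that for some $\epsilon\in(0,1]$ the function $\lambda(s)=\min(s/\epsilon,1)$ satisfies*

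$$
\xi_n(s)-(1-\lambda(s))\xi_n(0)\in\mathcal K_{1n},\qquad x_n(s)-(1-\lambda(s))x_n(0)\in\mathcal K_{4n}\tag{8}
$$

*for all $n$ and $s$. Then*

$$
\zeta_n=\dot\lambda\,\xi_n(0),\qquad\eta_n=\dot\lambda\,x_n(0),\qquad y_n=x_n-(1-\lambda)x_n(0)
$$

*satisfy (4), (7), and $\rho(1)=r$. If the control sets are bounded, then*

$$
\|\rho(s)\|\le s\|r\|+(R+2\|r\|)(1-s).\tag{9}
$$

*For $r=0$ this gives a feasible solution of FP with the same objective value as $(u,x)$.*

*Proof.* We have $E_n=\lambda X_n(0)$. Hence $\rho(1)=r$ and

$$
E_n+Y_n-Fy_n=\xi_n-(1-\lambda)\xi_n(0).
$$

So (8) gives (4), and (7) is immediate. Next,

$$
\rho_n(s)=r_n-(1-\lambda(s))X_n(0)+(1-s)\alpha_n-\sum_{k\prec n}\int_s^1G_ku_k.
$$

Since $1-\lambda(s)\le1-s$ and $\|X_n(0)\|\le R/2+\|r\|$, we obtain (9). For $r=0$ this is (6).

Even for unbounded control sets, $\rho$ is Lipschitz, say with constant $C$. When $r=0$, the states $\omega_1=C(1-s)$ and $\omega_2=C^2$ satisfy (5). The objective values agree by Lemma 1. □

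### 3.2. The Discretizations

Let $\pi$ be a partition of $[0,1]$. A *step solution* on $\pi$ is a feasible solution whose controls are constant on each cell and whose states are continuous and affine on each cell. Restricting a problem to step solutions on $\pi$ gives an ordinary conic program, its *discretization*. Unlike in [2], the states of different nodes are not tied together.

In (1) and in SSCCP$(r)$ we may *straighten* a feasible solution on an interval: we replace the controls by their averages and the states by the interpolants of their endpoint values. The integrals of the controls are then also interpolated, so feasibility is preserved by convexity.

**Lemma 3.** *The value $v(\mathrm{SSCCP})$ is the supremum of the objective over step solutions.*

*Proof.* Let $(u,x)$ be feasible, and put $f=\sum_nd_n'x_n$ and $h=1/m$. For $\sigma\in(0,h)$, straighten on the partition with interior points $\sigma+ih$, $0\le i<m$. The control part of the objective changes by $O(h)$. The state part becomes

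$$
h\sum_{i=0}^{m-1}f(\sigma+ih)+O(h).
$$

Both errors are uniform in $\sigma$. The mean of the first term over $\sigma$ is $\int_0^1f$. So some choice of $\sigma$ loses at most $O(h)$. □

## 4. Equivalence

In this section FP is closed by (5), or by (6) if the control sets are bounded.

**Theorem 4.** *For every problem (2),*

$$
v(\mathrm{FP})=v(\mathrm{SSCCP}).
$$

*Formula (7) turns each feasible solution of FP into a feasible solution of SSCCP with the same objective value. For every partition, the two discretizations also have the same optimal value.*

*Proof.* The second assertion is Lemma 1 with $\rho(1)=0$. Formula (7) preserves step solutions.

Conversely, take a step solution of SSCCP whose first cell is $[0,\epsilon]$. On that cell,

$$
\xi_n(s)=(1-\lambda(s))\xi_n(0)+\lambda(s)\xi_n(\epsilon),
$$

and likewise for $x_n$. Hence (8) holds. Lemma 2 gives a step solution of FP on the same partition with the same objective value. This proves the last assertion, and Lemma 3 gives the first. □

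For polyhedral cones no approximation is needed. We use a theorem of Walkup and Wets [14]: if a linear program has a finite optimum, then an optimal solution can be chosen as a continuous piecewise linear function on the set of feasible right-hand sides. Such a function is Lipschitz.

**Theorem 5.** *If all state cones are polyhedral, then the feasible controls of SSCCP are exactly the $u$-components of the feasible solutions of FP. The same holds for optimal controls.*

*Proof.* By Theorem 4, it suffices to turn a feasible $(u,x)$ into a feasible solution of FP with the same $u$ and no smaller objective value.

We may assume that $x$ is Lipschitz. Indeed, $X_n(s)$ is Lipschitz, and we can apply the cited theorem to

$$
\max\{d_n'x:X_n(s)-Fx\in\mathcal K_{1n},\ x\in\mathcal K_{4n}\}.
$$

If this program is unbounded, we apply the theorem with zero objective and add a large multiple of an improving recession direction.

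Let $\ell\ge0$ be one of the finitely many linear inequalities defining $\mathcal K_{1n}$. If $\ell(\xi_n(0))=0$, the first vector in (8) satisfies it. Otherwise, for $s\le\epsilon$,

$$
\ell(\xi_n(s))-(1-\lambda(s))\ell(\xi_n(0))\ge\frac s\epsilon\,\ell(\xi_n(0))-Cs,
$$

where $C$ is a Lipschitz constant. This is nonnegative once $\epsilon$ is small. The same argument applies to $\mathcal K_{4n}$, and (8) is trivial for $s\ge\epsilon$. Lemma 2 completes the proof. □

**Corollary 6.** *Suppose that (2) has rational data, bounded control sets, and nonnegative orthants as cones. Then one can construct in polynomial time an SCLP of the form (1) with the same optimal value, whose optimal controls project onto those of (2).*

*Proof.* Compute the $B_k$ by linear programming, use (6), and apply Theorems 4 and 5. □

A tree may be a single path, so these results include deterministic problems with piecewise data.

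## 5. Limits of Exact Representation

We now show that no other construction, within a wide class, can remove the hypothesis of Theorem 5.

Consider any SCCP, with its horizon scaled to $[0,1]$ and with control $\hat u$. A *reading* cuts the local time interval of each node into finitely many nondegenerate intervals $I_j$. To each it assigns a matrix $\Pi_j$ and an affine bijection $\varphi_j$ onto an interval $J_j\subseteq[0,1]$. It then sets

$$
u_n(s)=\Pi_j\hat u(\varphi_j(s)),\qquad s\in I_j.
$$

The maps $\varphi_j$ may reverse time, and the $J_j$ may overlap or leave gaps. The SCCP is an *exact representation* of (2) if some reading maps its feasible controls onto those of (2). Its dimension and its cones are unrestricted.

We call the endpoints of the $J_j$ *marks*, and put $\mu_j=|I_j|/|J_j|$. A *feasible path* is the integral $V(s)=\int_0^s\hat u$ of a feasible control. Note that

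$$
\int_{I_j}u_n=\mu_j\Pi_j\big(V(\max J_j)-V(\min J_j)\big).\tag{10}
$$

The obstruction comes from the following property of every SCCP. What matters is that $\sigma$ does not depend on $\widetilde V$.

**Lemma 7.** *Let $V$ be a feasible path and let $\tau\in(0,1]$. There is $\sigma\in(0,\tau)$ such that, for every feasible path $\widetilde V$, some feasible path equals $V$ on $[0,\sigma]$ and $(V+\widetilde V)/2$ on $[\tau,1]$.*

*Proof.* Let $\mathcal W$ be the control set of the SCCP, and let $\mathcal F$ be the face of $\mathcal W$ that contains $\bar w=V(\tau)/\tau$ in its relative interior. For $0<\sigma<\tau/2$, the point $\bar w$ is a proper convex combination of the averages of $\hat u$ over $[0,\sigma]$ and $[\sigma,\tau]$. Hence $V(\sigma)/\sigma\in\mathcal F$, and

$$
w_\sigma=\frac{V(\tau)-2V(\sigma)}{\tau-2\sigma}
$$

lies in the affine hull of $\mathcal F$. It tends to $\bar w$ as $\sigma\to0$, so we can fix $\sigma$ with $w_\sigma\in\mathcal W$.

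On $[\sigma,\tau]$, join $V(\sigma)$ to $(V(\tau)+\widetilde V(\tau))/2$ by a segment. Its slope is

$$
\frac{\tau-2\sigma}{2(\tau-\sigma)}\,w_\sigma+\frac{\tau}{2(\tau-\sigma)}\,\frac{\widetilde V(\tau)}{\tau}\in\mathcal W.
$$

Both $V$ and $(V+\widetilde V)/2$ are feasible. Interpolating their states between $\sigma$ and $\tau$ satisfies the remaining constraints. □

For a closed convex cone $\mathcal K\subseteq\mathbb R^q$, define a problem $\mathrm P(\mathcal K)$ with two consecutive stages of length one. The controls are $u_n=(g_n,w_n)\in[-1,1]^q\times[-1,1]$, with $w_1=0$. The only other constraints are in the second stage:

$$
Z(s):=\int_0^1g_1+\int_0^sg_2\in\mathcal K,\qquad\Big|\int_0^sw_2\Big|\le1-s.
$$

The last constraint is equivalent to $\int_0^1w_2=0$.

**Lemma 8.** *In every exact representation of $\mathrm P(\mathcal K)$, some interval $J_j$ of the second stage contains $0$.*

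*Proof.* Suppose not. Let $t_0>0$ be the smallest mark of the second stage, and let $t_1$ be its next mark. Let $\ell_j$ be the row of $\Pi_j$ that gives $w_2$. By (10), every feasible path satisfies

$$
\sum_j\mu_j\ell_j\big(V(\max J_j)-V(\min J_j)\big)=0,
$$

where $j$ runs over the pieces of the second stage.

Straighten $V$ on $[0,t]$, where $t_0<t<t_1$. In this identity only $V(t_0)$ changes, and it becomes $t_0V(t)/t$. With $\ell=\sum_{\min J_j=t_0}\mu_j\ell_j$, it follows that $\ell V(t)=t\,\ell V(t_0)/t_0$. Therefore

$$
\ell\hat u(t)=\sum_{\min J_j=t_0}\mu_j\,w_2(\varphi_j^{-1}(t))
$$

is almost everywhere constant on $(t_0,t_1)$.

Now choose one $j$ in this sum. Let $w_2$ be $1$ and $-1$ on the two halves of $\varphi_j^{-1}([t_0,t_1])$ and zero elsewhere, and let $g_1=g_2=0$. This control is feasible, but the sum is not constant. □

In particular, even the linear problem $\mathrm P(\mathbb R_+)$ has no exact representation that keeps the original clock. In this sense the remark in [2] is correct.

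**Theorem 9.** *Let $\mathcal K$ be a closed convex cone. Consider the problems (2) whose state cones are products of factors that are polyhedral or equal to $\mathcal K$. All of them have exact representations if and only if $\mathcal K$ is polyhedral.*

*Proof.* Sufficiency is Theorem 5. Suppose that $\mathcal K$ is not polyhedral and that $\mathrm P(\mathcal K)$ has an exact representation.

The intersection of $\mathcal K$ with the orthogonal complement of its lineality space is pointed and not polyhedral. It therefore has a compact base $\mathcal B\subseteq[-1,1]^q$ with infinitely many extreme points. Choose $z\in\mathcal B$ and extreme points $z_k\ne z$, $k\ge0$, with $\|z_k-z\|\le2^{-k-2}$. Since $\mathcal K\cap\operatorname{aff}\mathcal B=\mathcal B$ and $z_k$ is extreme,

$$
z_k+\tfrac12(z_k-z)\notin\mathcal K.\tag{11}
$$

Define $\psi:[0,1]\to\mathcal B$ by $\psi(0)=z$, $\psi(2^{-k})=z_k$, and linear interpolation. This curve is 1-Lipschitz.

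Take $j$ from Lemma 8 and put $s_0=\varphi_j^{-1}(0)$, which is an endpoint of $I_j$. There is a feasible control with $Z(s)=\psi(|s-s_0|)$; let $V$ be a feasible path that reads to it. For each $k$ there is also a feasible control with $Z\equiv z_k$; let $V^k$ be a feasible path that reads to it.

Let $\tau$ be the smallest positive mark. Apply Lemma 7 to $V$, with $\widetilde V=V^k$, and let $Z^k$ come from the reading of the resulting path. That path agrees with $(V+V^k)/2$ at every mark, including $0$. Since $Z^k(s_0)$ is a sum of integrals over whole pieces, (10) gives

$$
Z^k(s_0)=\tfrac12(z+z_k).
$$

On $\varphi_j^{-1}([0,\sigma])$ the control read is that of $V$. This interval has endpoint $s_0$ and length $\mu_j\sigma$, independent of $k$. For large $k$ it contains a point $s$ with $|s-s_0|=2^{-k}$, and there

$$
Z^k(s)=\tfrac12(z+z_k)+(z_k-z)=z_k+\tfrac12(z_k-z).
$$

By (11), a feasible path has been read as an infeasible control, a contradiction. □

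The second-order cone in (5) cannot in general be replaced by linear constraints either.

**Proposition 10.** *Some two-stage linear SSCCP with an unbounded control set has no exact representation with polyhedral cones.*

*Proof.* Let $u_1$ be a free scalar control. In the second stage require $u_2=0$ and $\int_0^1u_1=0$. Suppose that a polyhedral exact representation exists. Fix a piece $I_j$ of the first stage, and let $u^*$ be $1$ and $-1$ on its two halves and zero elsewhere. Let $\pi=\{s_i\}$ consist of $0$, $1$, all marks, and the midpoint of $J_j$.

Every multiple of $u^*$ is feasible, and straightening on $\pi$ does not change such a reading. So the step solutions on $\pi$ form a polyhedron whose linear image contains all multiples of $u^*$. Hence this polyhedron has a recession direction that reads to $u^*$.

In terms of the data of the representing SCCP, such a direction consists of nodal values $(V_i,x_i)$ with $V_0=0$ and

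$$
V_i-V_{i-1}\in\mathcal K_3,\quad-H(V_i-V_{i-1})\in\mathcal K_2,\quad-GV_i-Fx_i\in\mathcal K_1,\quad x_i\in\mathcal K_4.
$$

These conditions still hold if we freeze $(V_i,x_i)$ from the midpoint of $J_j$ onward. The frozen direction reads to $u^*$ on one half of $I_j$ and to zero on the rest of the first stage. Adding it to a feasible step solution violates $\int_0^1u_1=0$. □

## 6. Strong Feasibility and the Approximation Algorithm

The closing constraint has no slack at $s=1$, so FP is not strongly feasible. We now repair this.

Call (1), with $T=1$, *regular* if the following two conditions hold.

**(R1)** Both conic programs below are strictly feasible and have finite values:

$$
\begin{aligned}
(\mathrm{CP}_1)\quad&\max\{c'u+d'x:\ \alpha+a-Gu-Fx\in\mathcal K_1,\ b-Hu\in\mathcal K_2,\ u\in\mathcal K_3,\ x\in\mathcal K_4\},\\
(\mathrm{CP}_2)\quad&\min\{a'p+b'q:\ G'p+H'q-\gamma-c\in\mathcal K_3^*,\ F'p-d\in\mathcal K_4^*,\ p\in\mathcal K_1^*,\ q\in\mathcal K_2^*\}.
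\end{aligned}
$$

**(R2)** There are $x_0\in\mathcal K_4$ and $q_0\in\mathcal K_2^*$ with $\alpha-Fx_0\in\mathcal K_1$ and $H'q_0-\gamma\in\mathcal K_3^*$.

The main theorem of [1] states that a regular SCCP has no duality gap, and that its discretization on $m$ equal cells is solvable and loses at most $\Gamma/m$, with $\Gamma$ independent of $m$.

In this section we make three assumptions on SSCCP.

**(A1)** The cones are pointed with nonempty interiors, and the control sets are bounded.

**(A2)** Some solution with constant $u_n$ and affine $x_n$ satisfies all cone constraints strictly on $[0,1]$.

**(A3)** For each $n$ there is $p_n\in\operatorname{int}\mathcal K_{1n}^*$ with $F'p_n-d_n\in\operatorname{int}\mathcal K_{4n}^*$.

By (A3) there is $\kappa>0$ such that

$$
d_n'x+\kappa\|x\|\le p_n'X\qquad\text{whenever }X-Fx\in\mathcal K_{1n},\ x\in\mathcal K_{4n}.\tag{12}
$$

Define $\mathrm{FP}_{L,M}$ as follows. Add a scalar control $w\ge0$, write $\hat u=(u,\zeta,\eta,w)$, and replace the closing constraint by

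$$
\|\rho(s)\|\le(R+2)(1-s)+\int_0^sw,\qquad\Big\|\int_0^s\hat u\Big\|\le M(1+s).\tag{13}
$$

Subtract $L\int_0^1w+\sum_np_n'\rho_n(1)$ from the objective. Apart from the additive constant $\sum_np_n'\alpha_n$, this problem has the form (1).

**Lemma 11.** *Under (A1)–(A3), $\mathrm{FP}_{L,M}$ is regular for all $L\ge0$ and all large $M$.*

*Proof.* We mark the data of $\mathrm{FP}_{L,M}$ with hats. Choose $u_n$ as in (A2), and $\eta_n,y_n$ in the interior of $\mathcal K_{4n}$. Then choose $\zeta_n$ far enough inside $\mathcal K_{1n}$, then $w$ large, and then $M$ large. This gives

$$
\hat a-\hat G\hat u-\hat Fy\in\operatorname{int}\hat{\mathcal K}_1.
$$

Since $\hat\alpha\in\hat{\mathcal K}_1$, the program $\mathrm{CP}_1$ is strictly feasible and $x_0=0$ satisfies (R2). By weak duality, the same point bounds $\mathrm{CP}_2$ below by $(\hat\gamma+\hat c)'\hat u+\hat d'y$. The box constraint in (13), together with (12), bounds $\mathrm{CP}_1$ above.

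For $\mathrm{CP}_2$, use the multipliers $p_n$ for the first constraints in (4), and interior multipliers for the others. Positive multipliers for the two sides of the box can make $\hat G'p+\hat H'q$ any vector, and they do not affect $\hat F'p$. So $\mathrm{CP}_2$ is strictly feasible.

It remains to find $q_0$. The components of $-\hat\gamma$ for $\zeta_n$, $\eta_n$, and $w$ are $p_n$, $F'p_n-d_n$, and $L$, which lie in the required dual cones. For $u_n$, the polar of the convex cone $H'\mathcal K_{2n}^*-\mathcal K_{3n}^*$ is the recession cone of $\mathcal U_n$, which is $\{0\}$. Hence $H'\mathcal K_{2n}^*-\mathcal K_{3n}^*$ is the whole space, and $q_0$ exists. □

**Theorem 12.** *Assume (A1)–(A3). There are $L$ and $M$ such that $\mathrm{FP}_{L,M}$ is regular and $v(\mathrm{FP}_{L,M})=v(\mathrm{SSCCP})$. Its discretization on $m$ equal cells yields a feasible solution of SSCCP within $O(1/m)$ of the optimal value.*

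*Proof.* Let $\phi(r)=v(\mathrm{SSCCP}(r))$. This function is concave, and it is less than $+\infty$ by (A1) and (12). The solution in (A2) remains feasible for $\|r\|\le\beta$, for some $\beta>0$. Hence $\phi$ has a supergradient at $0$, and $\phi(r)\le\phi(0)+L_0\|r\|$ for some $L_0\geq0$. Put

$$
L=L_0+1+\sum_n\|p_n\|_1.
$$

By (13), $\int_0^1w\ge\|\rho(1)\|$. So by Lemma 1 every feasible solution of $\mathrm{FP}_{L,M}$ has objective value at most

$$
\phi(0)-\|\rho(1)\|.\tag{14}
$$

For the reverse inequality we need nearly optimal solutions whose initial states are uniformly bounded. Take any step solution of SSCCP with objective value at least $\phi(0)-1$, and put $f_n=d_n'x_n$. The constants $C,C_1,C_2$ below depend neither on this solution nor on the number $A$. By (A1) and (12),

$$
\|X_n\|\le C,\qquad f_n\le C,\qquad\int_0^1f_n\ge-C.
$$

For $A\ge4C$, let $\tau_n$ be the first time at which $f_n\ge-A$. Then $-C\le-A\tau_n+C$, so $\tau_n\le2C/A\le1/2$. Delete $[0,\tau_n)$ and dilate the rest:

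$$
\tilde u_n(s)=u_n(\tau_n+(1-\tau_n)s),\qquad(\tilde x_n,\tilde X_n)(s)=\frac{(x_n,X_n)(\tau_n+(1-\tau_n)s)}{1-\tau_n}.
$$

The derivative of $\tilde X_n$ is $a_n-G_n\tilde u_n$. So $(\tilde u,\tilde x)$ is a step solution of SSCCP$(r)$, with $r_n=\tilde X_n(0)-e_n(\tilde u)$.

Put $\tau=\sum_n\tau_n$. Because the controls are bounded, $\int_0^s\tilde u_n-\int_0^su_n=O(\tau_n)$ uniformly in $s$, and $\tilde X_n(0)-X_n(0)=O(\tau_n)$. Thus $\|r\|\le C_1\tau$, and the control part of the objective changes by at most $C_1\tau$. Since $(1-\tau_n)^{-2}-1\le6\tau_n$,

$$
\int_0^1d_n'\tilde x_n=(1-\tau_n)^{-2}\int_{\tau_n}^1f_n\ge\int_0^1f_n+(A-6C)\tau_n.
$$

Step solutions satisfy (8), so we may apply Lemma 2 to $(\tilde u,\tilde x)$. Set $w\equiv\|r\|$. The penalized objective exceeds the objective of $(u,x)$ by at least $(A-C_2)\tau$.

Fix $A\ge\max(4C,C_2)$ so large that $\|r\|\le1$. Then (9) gives the first constraint in (13). Since $f_n(\tau_n)\ge-A$, inequality (12) bounds $\tilde x_n(0)$, and hence $\int_0^s\hat u$, independently of the step solution. So one $M$ serves for all of them. Lemmas 3 and 11, with (14), prove the first assertion.

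By the theorem of [1], the discretization gives a solution of $\mathrm{FP}_{L,M}$ with objective value at least $\phi(0)-\Gamma/m$. By (14), its residual $r=\rho(1)$ satisfies $\|r\|\le\Gamma/m$. Lemma 1 turns it into a solution of SSCCP$(r)$ with no smaller objective value.

If $r\ne0$, the solution in (A2) is feasible for SSCCP$(-\beta r/\|r\|)$. Mix the two solutions, giving the latter the weight $\|r\|/(\beta+\|r\|)$. The result is feasible for SSCCP and loses a further $O(1/m)$. □

These assumptions are not comparable with those of [2]. We require bounded control sets and strict feasibility at the start of every stage, including time $0$. In return, the tree is any finite one, and the cones and costs of successive stages need not be related.

## 7. Conclusion and Future Work

For finite scenario trees, SSCCP reduces to SCCP as far as optimal values and nearly optimal solutions are concerned. Under piecewise affine readings, the feasible controls can always be preserved precisely when the state cones are polyhedral. In particular, any exact method for general SCLP also solves linear SSCCP with bounded control sets.

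Two questions remain. The algorithms in [7, 8] are stated under additional hypotheses, notably nondegeneracy, which we have not verified for the folded program. A pivoting rule suited to its structure would be useful. Also, Proposition 10 concerns feasible sets. It leaves open whether linear problems with unbounded control sets reduce to SCLP in polynomial time when only the optimal value is required.
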